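# How Many Rankers Should Be Multileaved? Minimax Dynamic Regret for Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dueling bandit gradient descent and its multileaving variants learn a ranker from the rankings of $m$ candidates and from user clicks, without reading document features. Their regret bounds assume a concave utility, which no nontrivial linear ranking problem has. We determine what such methods can achieve on actual linear rankers, with arbitrary queries and drifting preferences. Suppose that the ideal ranker has path length $C_T$ and that the cost of misordering documents is at most proportional to their score gap. Then the minimax dynamic regret is of order
$$\sqrt T+C_T^{1/3}T^{2/3}+T/m^2 .$$
This holds for lists of fixed length and dimension $d\ge\log T$, up to factors polynomial in $d$ and $\log T$. Hence every method based on duels has nearly linear regret, whereas about $T^{1/4}$ rankers are necessary and sufficient for $\sqrt T$ regret. The upper bound is attained without knowledge of $C_T$. Its main ingredient is that $m$ rankers, perturbed at many scales, reveal the rankings of all but about a $1/m$ fraction of any weighted family of linear rankers. With no assumption on the users, the price of not reading features becomes $T/m$, and this is also tight.

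**Keywords:** Online learning to rank · Multileaving · Dynamic regret · Minimax bounds.

## 1 Introduction

Online learning to rank (OL2R) improves a ranking model while the model is serving users. A large family of OL2R methods treats the model as a black box. Dueling bandit gradient descent (DBGD) [27] runs two rankers on each query, merges their rankings, and learns from the clicks. Multileave gradient descent (MGD) [22] does the same with $m$ rankers. Lu et al. [15] brought this family to non-stationary environments. Building on the analysis of [27] for concave utilities, they stated an $O(T^{3/4}\sqrt{1+C_T})$ dynamic regret bound, where $C_T$ is the path length of the optimal ranker. They also applied their meta algorithm to MGD, without a separate guarantee.

These bounds do not cover ranking itself. Rescaling a linear ranker does not change its output, and Oosterhuis and de Rijke [21] deduced that its utility cannot satisfy the assumptions of [27]. They asked for regret bounds that apply to OL2R, and for a theoretical explanation of the weak empirical performance of DBGD. Two basic questions thus remain. Can a method that sees only rankings and clicks track the best linear ranker? If so, how many rankers must it compare?

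We answer both questions. We drop concavity, allow arbitrary queries, and keep only a Lipschitz condition at the ideal ranker. We prove that the price of seeing $m$ rankings instead of the features is an additive regret of order $T/m^2$. The lower bound covers every way of choosing rankers, merging rankings and using clicks. When the Lipschitz condition is removed as well, we show that the price is $T/m$.

The upper bound rests on the fact that the rankings of a few rankers constrain those of all the others. Random rankers locate the direction between two documents to accuracy about $1/m$, which by itself suggests a price of $T/m$. We gain a second factor $1/m$ by drawing the rankers from the learner's current weights and perturbing them at logarithmically many scales. Only about a $1/m$ fraction of the weight is then left with an uncertain ranking, whatever the query is. An exponential weights algorithm gives this fraction a small bonus, and a meta algorithm adapts to $C_T$.

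## 2 Related Work

Yue and Joachims [27] proved a $T^{3/4}$ bound for DBGD under concavity, and Kumagai [12] obtained $\tilde O(\sqrt T)$ under strong concavity and smoothness. Dynamic regret has since been studied with dueling feedback [15, 16] and with bandit feedback, where Liu et al. [14] obtain the rate $C_T^{1/3}T^{2/3}$ for known $C_T$. All of these results need concavity.

Guarantees for linear ranking models are known when the learner reads the features [10, 13]. Pairwise differentiable gradient descent [20] and document space projection [25] also read them, so our lower bound does not apply to these methods.

The closest model to ours is learning with limited expert advice [11, 23], where only $m$ of $N$ experts can be consulted per round. With $K$ actions, the minimax regret is $\tilde\Theta(\sqrt{\min(K,m)NT/m})$ [11]. Applied to a discretization of the rankers, this gives $\sqrt T$ regret only when $m$ is exponential in $d$. To our knowledge, the dependence on $m$ for linear rankers was unknown.

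Our proofs use several existing ideas.

- Recovering a direction to accuracy $\tilde O(d/m)$ from $m$ signs is standard in one-bit compressed sensing [9].
- Inferring most signs from a few sampled ones is the basis of point location algorithms [8, 17]. Those algorithms query adaptively, whereas multileaving fixes all rankers in advance. Lemma 2 handles this difference, using $\varepsilon$-nets [5] and barycentric spanners [3].
- The expert algorithm combines EXP4 [1], fixed share [7] and implicit exploration [19].
- The meta algorithm uses random replays, as in [2, 26]. Zhang [28] also uses local improvements to decide when to raise a learning rate.
- The lower bound hides a signal in an oscillation, as in statistical query lower bounds [6], and uses the small number of possible observations, as in [24].

## 3 Problem Setup

A query $X=(\mathbf x_1,\dots,\mathbf x_n)$ consists of $n$ distinct feature vectors in $\mathbb R^d$, one per document. A list is a permutation of the documents. A ranker $\mathbf w\in\mathbb R^d$ sorts the documents by decreasing score $\langle\mathbf w,\mathbf x_i\rangle$, breaking ties in favor of the smaller index. The user sees the first $k$ positions, so there are $K=n!/(n-k)!$ possible visible parts.

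The environment fixes the queries $X_1,\dots,X_T$ and the reward distributions in advance. In round $t$, the learner

1. submits at most $m$ rankers;
2. observes the lists that they produce on $X_t$, but not $X_t$ itself;
3. displays any list $a_t$ and observes a reward $y_t\in[0,1]$.

The law of $y_t$ depends only on $t$ and the visible part of $a_t$. We denote its mean by $v_t(a_t)$. DBGD is a learner with $m=2$, and MGD is a learner with larger $m$.

Let $\mathbf z_{ij}=(\mathbf x_i-\mathbf x_j)/\|\mathbf x_i-\mathbf x_j\|$. We measure how far a list departs from a ranker by
$$\operatorname{gap}_X(\mathbf w,a)=\max\Big\{0,\ \max_{i\text{ above }j\text{ in }a}\langle\mathbf w,\mathbf z_{ji}\rangle\Big\}.$$
The gap is $1$-Lipschitz in $\mathbf w$ and vanishes on the list produced by $\mathbf w$. Our only assumption is that, for a known $L\ge1$, each round has an ideal ranker $\mathbf w_t^*$ in the unit ball such that
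$$\Delta_t(a):=\max_{a'}v_t(a')-v_t(a)\le L\operatorname{gap}_{X_t}(\mathbf w_t^*,a)\quad\text{for all lists }a.\tag{1}$$

For example, let $\|\mathbf x_i\|\le1$, and let the attractiveness of a document be any nondecreasing $1$-Lipschitz function of its ideal score. The document in position $j$ of $a$ scores at least the $j$-th best score minus twice the gap. Hence (1) holds with $L=2$ for any weighted average of attractiveness with nonincreasing position weights. It holds with $L=2k$ for the click probability of the cascade model.

The dynamic regret and the path length are
$$\mathrm{DR}(T)=\sum_{t=1}^T\Delta_t(a_t),\qquad C_T=\sum_{t=2}^T\|\mathbf w_t^*-\mathbf w_{t-1}^*\|.$$
Unlike [15], we charge the list that the user sees, and not the submitted rankers. The notation $\tilde O$ hides logarithmic factors in all parameters.

## 4 Method

We begin with the limits of all learners in this protocol. We then give a method that attains them, and finally remove assumption (1).

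### 4.1 Limits of DBGD-type Algorithms

**Theorem 1.** *Let $d\ge3$, $n=3$, $k=L=1$ and $0\le C\le T$. For every learner that submits $m$ rankers per round, there is an environment satisfying (1), with $C_T\le C$, in which*
$$\mathbb E[\mathrm{DR}(T)]\ge c\Big(\sqrt T+C^{1/3}T^{2/3}+\frac{T^{1-2/(d-2)}}{d^2m^2}\Big),$$
*where $c>0$ is an absolute constant.*

The first two terms are standard and hold even if the features are visible. The third arises with a fixed ideal ranker and i.i.d. queries. The proof also applies if the submitted rankers are charged instead of the displayed list. In particular, for $d\ge11$ no method based on duels has $O(T^{3/4})$ regret on linear rankers.

### 4.2 Multi-Scale Multileaving with Meta Learning

By repeating the last round if necessary, we assume that $T\ge2$ is a power of two. Set
$$H=1+\log_2T,\qquad m'=\lfloor m/H\rfloor,\qquad\delta=\frac1{LT},\qquad J=1+\lceil\log_2(1/\delta)\rceil .$$
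Let $\mathcal N$ be a $\delta$-net of the unit ball, contained in the ball, with $|\mathcal N|\le(3/\delta)^d$. With $\Lambda=\ln(T|\mathcal N|)$ and a sufficiently large absolute constant $c_1$, define
$$\varepsilon=\frac{c_1d\ln(mT)}{m'},\qquad A=c_1H\sqrt{K\Lambda},\qquad\beta=\frac2T+2000Ln^2dJ^2\varepsilon^2 .$$
We assume $m'\ge1$ and $\beta\le1$, since otherwise Theorem 2 is trivial. The method runs up to $H$ copies of an expert algorithm under a meta algorithm.

**Expert Algorithm.** An expert maintains a distribution $\pi_t$ on $\mathcal N$. It submits $m'$ independent *probes* of the form
$$\mathbf u+\sigma\mathbf g,\qquad\mathbf u\sim\pi_t,\quad\sigma\sim\mathrm{Unif}\{1,2^{-1},\dots,2^{1-J}\},\quad\mathbf g\text{ standard Gaussian}.\tag{2}$$
Let $\mathcal X_t$ be the set of all queries on which the probes would produce the observed lists. The expert picks any $\hat X_t\in\mathcal X_t$. To each $\mathbf u\in\mathcal N$ it assigns the list $a_t(\mathbf u)$ that $\mathbf u$ produces on $\hat X_t$, together with an uncertainty and a bonus:
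$$\omega_t(\mathbf u)=\sup_{X\in\mathcal X_t}\operatorname{gap}_X(\mathbf u,a_t(\mathbf u)),\qquad b_t(\mathbf u)=\min\{1,L\omega_t(\mathbf u)\}.\tag{3}$$
It proposes the list $\tilde a_t=a_t(\mathbf u_t)$ for a fresh sample $\mathbf u_t\sim\pi_t$. The meta algorithm selects this expert with probability $1/H$.

Write $a\simeq a'$ if two lists have the same visible part, and let $p_t(a)=\pi_t\{\mathbf u:a_t(\mathbf u)\simeq a\}$. The loss estimate is
$$\hat\ell_t(\mathbf u)=\frac{(1-y_t)\,\mathbb I\{\text{the expert is selected and }a_t(\mathbf u)\simeq\tilde a_t\}}{p_t(a_t(\mathbf u))/H+\eta}.\tag{4}$$

> **Algorithm 1** Expert algorithm with window $N$
>
> 1. Start from the uniform distribution, and set $\eta=\sqrt{\Lambda/(HKN)}$.
> 2. In each round, submit the probes (2), compute (3), and propose $\tilde a_t$.
> 3. Compute (4), and let $\pi_t'(\mathbf u)\propto\pi_t(\mathbf u)\exp(-\eta\hat\ell_t(\mathbf u)+\eta b_t(\mathbf u))$.
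> 4. Set $\pi_{t+1}(\mathbf u)=(1-1/T)\pi_t'(\mathbf u)+1/(T|\mathcal N|)$.

**Meta Algorithm.** The best window depends on $C_T$. The meta algorithm runs one *incumbent* and occasionally tests short-lived *challengers* against it. It halves the window when challengers win too often. A *block* of length $M$, where $M$ is a power of two, is an interval $\{jM+1,\dots,(j+1)M\}\subseteq\{1,\dots,T\}$. Let $N_0$ be the largest power of two not exceeding $\min\{T,A^2/\beta^2\}$.

> **Algorithm 2** Meta algorithm
>
> For $N=N_0,N_0/2,\dots$, start a phase by placing a new expert with window $N$ in slot $0$ and emptying slots $1,\dots,H-1$. In each round of the phase:
>
> 1. For each $h\ge1$ with $M=2^{h-1}<N$, if a block of length $M$ begins, *mark* it with probability $\sqrt{M/N}$. If it is marked, place in slot $h$ a new expert with window $M$ and score $Z_h=0$.
> 2. Collect the proposals $a_t^h$. An empty slot proposes $a_t^0$.
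> 3. Draw a slot $h_t$ uniformly and display $a_t^{h_t}$. Only the expert in this slot, if there is one, counts as selected.
> 4. For each challenger $h$, add $Hy_t(\mathbb I\{h_t=h\}-\mathbb I\{h_t=0\})$ to $Z_h$.
> 5. Remove a challenger when its block ends or $|Z_h|\ge5A\sqrt M$. Record a *win* if $Z_h\ge5A\sqrt M$.
> 6. End the phase once it has at least $(c_1+2)HT/N$ wins.

**Theorem 2.** *Algorithm 2 submits at most $m$ rankers per round and does not use $C_T$. In every environment satisfying (1),*
$$\mathbb E[\mathrm{DR}(T)]=\tilde O\Big(\sqrt{KdT}+(KdLC_T)^{1/3}T^{2/3}+\frac{Ln^2d^3\,T}{m^2}\Big).$$

*Remark 1.* For $d\ge\log T$, the factor $T^{2/(d-2)}$ is bounded, so Theorems 1 and 2 match in $T$, $C_T$ and $m$. Up to factors polynomial in $d$ and $\log T$, multileaving is as good as reading the features exactly when $m\gtrsim\min\{T^{1/4},(T/C_T)^{1/6}\}$.

### 4.3 Extension to Arbitrary Users

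Now let the utilities $v_t$ be arbitrary. Fix a tolerance $\delta\in(0,1]$, and value a ranker by
$$\underline v_t(\mathbf w)=\min\{v_t(a):\operatorname{gap}_{X_t}(\mathbf w,a)\le2\delta\}.$$
This is its ordinary utility, with near-ties broken against it. Some such convention is needed, because thresholds of unlimited precision cannot be learned from adversarial queries even with visible features. Define
$$\mathrm{SR}(T,S)=\sup\sum_{t=1}^T\mathbb E[\underline v_t(\mathbf w_t)-v_t(a_t)],$$
where the supremum is over sequences in the unit ball with at most $S\le T$ constant pieces.

**Theorem 3.** *Run Algorithm 1 alone, with the given $\delta$, $H=1$, $m'=m$, $N=\lceil T/S\rceil$ and $b_t(\mathbf u)=\mathbb I\{\omega_t(\mathbf u)>\delta\}$. In every environment,*
$$\mathrm{SR}(T,S)=\tilde O\big(\sqrt{KdST}+n^2d^2T/m\big),$$
*with only logarithmic dependence on $1/\delta$. Conversely, if $d\ge3$, $n=3$, $k=1$ and $\delta\le1/(25T^2)$, then for every learner some environment has*
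$$\mathrm{SR}(T,S)\ge c\Big(\sqrt{ST}+\frac{T^{1-3/(d-2)}}{dm}\Big).$$

## 5 Analysis

We prove the three theorems in order.

### 5.1 Proof of Theorem 1

It suffices to obtain each term in a separate environment.

**The first two terms.** This is the construction of [4]. Take the documents $\mathbf e_1,\mathbf 0,-\mathbf e_1$ and $\mathbf w_t^*=\pm\epsilon\mathbf e_1$. Document 1 is clicked with probability $1/2\pm\epsilon$ and the others with probability $1/2$, so (1) holds. Redraw the sign every $N$ rounds, with $\epsilon=1/(4\sqrt N)$. By Pinsker's inequality, $N$ observations leave a constant probability of mistaking the sign, so the regret is $\Omega(T/\sqrt N)$. The path length is at most $T/N^{3/2}$, and is zero if $N=T$. Choose $N=\min\{T,\lceil(T/C)^{2/3}\rceil\}$.

**An oscillating function.** Let $p=d-2$, let $q\ge3$ be odd, and put $Q=2pq$. Draw a secret $(\mathbf s,s_0)$ uniformly from $\{0,\dots,q-1\}^p\times\{0,\dots,pq^2-1\}$. In each round, draw $\mathbf r$ uniformly from $\{0,\dots,q-1\}^p$ and set $\tau=(s_0-\langle\mathbf s,\mathbf r\rangle)/q$. Define
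$$\psi(\tau)=2\int_{1/2}^1\cos(2\pi\xi\tau)\,d\xi=\cos\frac{3\pi\tau}2\cdot\frac{\sin(\pi\tau/2)}{\pi\tau/2},\qquad\theta=\psi(1/8)=0.826\ldots$$
The function $\psi$ is even and $2\pi$-Lipschitz. It decreases on $[0,1/3]$, is nonpositive on $[1/3,1]$, and is at most $2/\pi$ beyond $1$. Hence $\psi(\tau)>\theta$ exactly when $|\tau|<1/8$. Also, $\psi(1/16)\ge\theta+1/8$.

**Lemma 1.** *For every set $E\subseteq\{0,\dots,q-1\}^p$,*
$$\mathbb E_{\mathbf s,s_0}\big(\mathbb E_{\mathbf r}[\psi(\tau)\mathbb I\{\mathbf r\in E\}]\big)^2\le(3/q)^p\Pr(\mathbf r\in E).$$

*Proof.* The large sieve inequality [18] states that if the reals $\alpha_s$ are $\rho$-separated modulo $1$, then
$$\sum_s\Big|\sum_{r=0}^{q-1}c_re^{2\pi i\alpha_sr}\Big|^2\le(q+1/\rho)\sum_r|c_r|^2 .$$
For $\xi\in[1/2,1]$, the points $\xi s/q$ with $0\le s<q$ are $1/(2q)$-separated. The matrix $(e^{2\pi i\xi sr/q})_{s,r}$ therefore has squared norm at most $3q$, and its $p$-th tensor power has squared norm at most $(3q)^p$. Applying the latter to the indicator of $E$ gives
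$$\mathbb E_{\mathbf s}\big|\mathbb E_{\mathbf r}[e^{2\pi i\xi\langle\mathbf s,\mathbf r\rangle/q}\mathbb I\{\mathbf r\in E\}]\big|^2\le(3/q)^p\Pr(\mathbf r\in E).$$
The offset $s_0$ only contributes a phase. Jensen's inequality in $\xi$ gives the claim. ∎

**The environment.** The vectors
$$\mathbf f=\frac1{\sqrt{2p}}\Big(\frac{\mathbf s}q,\frac{s_0}{\sqrt p\,q^2}\Big),\qquad\mathbf h=\frac1{\sqrt{2p}}\Big(-\frac{\mathbf r}q,\sqrt p\Big)$$
have norm at most $1$ and satisfy $\langle\mathbf f,\mathbf h\rangle=\tau/Q$. Set
$$\mathbf w^*=\tfrac12(\mathbf f,1),\qquad\mathbf x_1=\mathbf 0,\qquad\mathbf x_2=\big(\mathbf h,-\tfrac1{8Q}\big),\qquad\mathbf x_3=\big(-\mathbf h,-\tfrac1{8Q}\big).$$
For a parameter $\gamma\le1/8$, document 1 is clicked with probability $1/2+\gamma(\psi(\tau)-\theta)\in[1/4,3/4]$. The other two are clicked with probability $1/2$.

The ideal scores are $0$ and $(\pm\tau-1/8)/(2Q)$. Thus $\mathbf w^*$ puts document 1 first exactly when it is the best document. Since $\|\mathbf x_2\|,\|\mathbf x_3\|\le3/2$, every suboptimal list $a$ satisfies
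$$\operatorname{gap}_X(\mathbf w^*,a)\ge\frac{\big||\tau|-1/8\big|}{3Q},\qquad\Delta(a)\le2\pi\gamma\big||\tau|-1/8\big|.\tag{5}$$
So (1) holds with $L=1$ when $\gamma=1/(20Q)$.

**Information.** Reveal the click of document 1 in every round, which can only help the learner. Let $P_{\mathbf s,s_0}$ be the law of the history, including the learner's random seed. Let $P_0$ be its law when $\psi$ is replaced by $0$. This law does not depend on the secret.

The lists of $m$ rankers are determined by $3m$ affine inequalities in $\mathbf r\in\mathbb R^p$. They therefore partition the grid into at most $\sum_{i\le p}\binom{3m}i\le(4m)^p$ cells. In each round the learner sees the cell $E$, which has the same distribution under both laws, and then a click. On $[1/4,3/4]$, the Bernoulli divergence is at most six times the squared difference of the means. The divergence of one round is thus at most
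$$6\gamma^2\sum_E\frac{(\mathbb E_{\mathbf r}[\psi(\tau)\mathbb I\{\mathbf r\in E\}])^2}{\Pr(\mathbf r\in E)}.$$
Under $P_0$ the partition is independent of the secret. Lemma 1 and the chain rule give
$$\mathbb E_{\mathbf s,s_0}\mathrm{KL}(P_0\,\|\,P_{\mathbf s,s_0})\le6\gamma^2T(12m/q)^p.$$
By Pinsker's inequality, the average total variation distance is at most $1/(256Q)$ provided that
$$\gamma^2Q^2T(12m/q)^p\le2^{-18}.\tag{6}$$

**Regret.** Given $\mathbf r$ and $\mathbf s$, the variable $\tau$ takes each value $0,1/q,\dots,1$ with probability $1/(pq^2)$. At least $q/16$ of these values lie in $[0,1/16]$, and at least $q/2$ lie in $[1/3,1]$. So for every $\mathbf r$, both $(\psi-\theta)_+$ and $(\theta-\psi)_+$ have mean at least $1/(64Q)$ over the secret. Any list chosen independently of the secret therefore has expected regret at least $\gamma/(64Q)$.

Given the secret and the past, the expected regret of a round lies in $[0,2\gamma]$. Changing the law of the past from $P_0$ to $P_{\mathbf s,s_0}$ shows that, under (6),
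$$\mathbb E[\mathrm{DR}(T)]\ge T\Big(\frac\gamma{64Q}-\frac{2\gamma}{256Q}\Big)=\frac{\gamma T}{128Q}.\tag{7}$$
Some fixed secret and query sequence give at least this regret. Take $\gamma=1/(20Q)$, and let $q$ be the least odd integer above $2^{13}mT^{1/p}$. Then (6) holds, and (7) is the third term. ∎

### 5.2 Proof of Theorem 2

The key step shows that uncertainty is both small and rare. Each of these two properties contributes a factor $1/m$.

**Lemma 2.** *For every distribution $\pi_t$, with probability at least $1-T^{-6}$ over the probes, the following holds whatever the query is:*
$$\max_{\mathbf u\in\mathcal N}\omega_t(\mathbf u)\le50J\varepsilon,\qquad\pi_t\{\mathbf u:\omega_t(\mathbf u)>\delta\}\le40n^2dJ\varepsilon .$$

*Proof.* Say that $\mathbf w$ separates the unit vectors $\mathbf z,\mathbf z'$ if exactly one of $\langle\mathbf w,\mathbf z\rangle$ and $\langle\mathbf w,\mathbf z'\rangle$ is nonnegative. Let $D(\mathbf z,\mathbf z')$ be the probability that a draw from (2) separates them.

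We use the $\varepsilon$-net theorem [5]: for a class of VC dimension $V$, with probability $1-\rho$, a sample of size $m'$ meets every set whose probability exceeds $O((V\ln(2m')+\ln(1/\rho))/m')$. Symmetric differences of two halfspaces have VC dimension $O(d)$. So with probability $1-T^{-6}$, any two unit vectors that no probe separates satisfy $D\le\varepsilon$. We work on this event.

Fix documents $i<j$. Let $Z$ be the set of values of $\mathbf z_{ij}$ over the queries in $\mathcal X_t$, and let $\mathbf z_0$ be its value on $\hat X_t$. Then $D(\mathbf z_0,\mathbf z)\le\varepsilon$ for all $\mathbf z\in Z$. Suppose that this pair contributes a value $\kappa>0$ to $\operatorname{gap}_X(\mathbf u,a_t(\mathbf u))$ for some $X\in\mathcal X_t$, with direction $\mathbf z\in Z$. Then $|\langle\mathbf u,\mathbf z\rangle|=\kappa$, while $\langle\mathbf u,\mathbf z_0\rangle$ is zero or has the opposite sign. Hence
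$$|\langle\mathbf u,\mathbf z-\mathbf z_0\rangle|=\kappa+|\langle\mathbf u,\mathbf z_0\rangle|.\tag{8}$$

*Uncertainty is small.* Project a probe with $\sigma=1$ onto a plane containing $\mathbf z_0$ and $\mathbf z$. Its density on the unit disk is at least $e^{-2}/(2\pi)\ge1/50$. The separating part of the disk has area equal to the angle between the two vectors. Thus $D(\mathbf z_0,\mathbf z)\ge\|\mathbf z-\mathbf z_0\|/(50J)$, and (8) gives $\kappa\le50J\varepsilon$.

*Uncertainty is rare.* Choose $\mathbf z_1,\dots,\mathbf z_{d'}\in Z$, with $d'\le d$, so that the vectors $\mathbf z_l-\mathbf z_0$ form a basis of the span of $Z-\mathbf z_0$ whose absolute determinant is at least half the supremum over such bases. By Cramer's rule, every $\mathbf z-\mathbf z_0$ with $\mathbf z\in Z$ has coefficients in $[-2,2]$ in this basis.

Let $U$ be the set of $\mathbf u$ for which the pair can contribute more than $\delta$. For $\mathbf u\in U$, put $\mu=\max\{\delta,|\langle\mathbf u,\mathbf z_0\rangle|\}$, and take the scale $\sigma$ in (2) with $\mu\le\sigma<2\mu$. By (8),
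$$\sum_l|\langle\mathbf u,\mathbf z_l-\mathbf z_0\rangle|\ge\mu/2\ge\sigma/4.$$
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The probe $\mathbf u+\sigma\mathbf g$ separates $\mathbf z_0$ and $\mathbf z_l$ with probability at least
$$\Big|\Phi\Big(\frac{\langle\mathbf u,\mathbf z_l\rangle}\sigma\Big)-\Phi\Big(\frac{\langle\mathbf u,\mathbf z_0\rangle}\sigma\Big)\Big|\ge\varphi(2)\min\Big\{1,\frac{|\langle\mathbf u,\mathbf z_l-\mathbf z_0\rangle|}\sigma\Big\},$$
where we used $|\langle\mathbf u,\mathbf z_0\rangle|\le\sigma$. These probabilities sum over $l$ to at least $\varphi(2)/4\ge1/80$. The scale $\sigma$ is drawn with probability $1/J$, so
$$\frac{\pi_t(U)}{80J}\le\sum_lD(\mathbf z_0,\mathbf z_l)\le d\varepsilon .$$
Summing over at most $n^2/2$ pairs proves the lemma. ∎

We next analyze a single expert.

**Lemma 3.** *Consider an expert with window $N$ whose bonuses lie in $[0,1]$. With probability at least $1-T^{-4}$, for every $\mathbf u\in\mathcal N$ and every interval $I$ of at most $N$ rounds of its run,*
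$$\sum_{t\in I}\big(v_t(a_t(\mathbf u))+b_t(\mathbf u)-v_t(\tilde a_t)\big)\le A\sqrt N+\sum_{t\in I}\langle\pi_t,b_t\rangle .$$

*Proof.* Put $\ell_t=1-v_t$. The update is unchanged if we use the nonnegative losses $f_t=\hat\ell_t+1-b_t$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\ln\frac{\pi_{t+1}(\mathbf u)}{\pi_t(\mathbf u)}\ge\ln(1-1/T)-\eta f_t(\mathbf u)+\eta\langle\pi_t,f_t\rangle-\frac{\eta^2}2\langle\pi_t,f_t^2\rangle .$$
Sum over $I$, using $\pi_t(\mathbf u)\ge e^{-\Lambda}$ and $f_t^2\le2\hat\ell_t^2+2$. This gives
$$\sum_{t\in I}\langle\pi_t,\hat\ell_t-\eta\hat\ell_t^2\rangle\le\sum_{t\in I}\big(\hat\ell_t(\mathbf u)-b_t(\mathbf u)+\langle\pi_t,b_t\rangle\big)+\frac{\Lambda+2}\eta+\eta N.\tag{9}$$

Condition on the past and on the probes of round $t$. A visible part with proposal probability $p$ is observed with probability $o=p/H$. Sum over the at most $K$ visible parts. The mean of $\langle\pi_t,\hat\ell_t\rangle$ falls short of that of $\ell_t(\tilde a_t)$ by at most $\sum p\eta/(o+\eta)\le\eta HK$. The mean of $\langle\pi_t,\hat\ell_t^2\rangle$ is at most $HK$. Moreover, $0\le\langle\pi_t,\hat\ell_t-\eta\hat\ell_t^2\rangle\le H$. By Azuma's inequality and a union bound over $I$, the left side of (9) is at least
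$$\sum_{t\in I}\ell_t(\tilde a_t)-2\eta HKN-O(H\sqrt{N\ln T}).$$

For the right side, write (4) as $Y/(o+\eta)$, where $Y\in[0,1]$ has conditional mean $o\,\ell_t(a_t(\mathbf u))$. The inequality $x/(1+x)\le\ln(1+x)$ gives $e^{\eta\hat\ell_t(\mathbf u)}\le1+\eta Y/o$. Hence the exponential of $\eta\sum_t(\hat\ell_t(\mathbf u)-\ell_t(a_t(\mathbf u)))$ is a supermartingale. By Markov's inequality and a union bound over $I$ and $\mathbf u$,
$$\sum_{t\in I}\hat\ell_t(\mathbf u)\le\sum_{t\in I}\ell_t(a_t(\mathbf u))+O(\Lambda/\eta).$$
With our choice of $\eta$, the error terms add up to at most $A\sqrt N$. ∎

Let $C(I)$ be the path length inside $I$, and choose $\mathbf u\in\mathcal N$ within $\delta$ of the first ideal ranker of $I$. Since $X_t\in\mathcal X_t$, assumption (1) gives $\Delta_t(a_t(\mathbf u))\le b_t(\mathbf u)+L\delta+LC(I)$ for $t\in I$. Lemma 2 gives $\langle\pi_t,b_t\rangle\le L\delta+2000Ln^2dJ^2\varepsilon^2$. Thus, on the events of the two lemmas, every expert with window $N\le N_0$ satisfies
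$$\sum_{t\in I}\Delta_t(\tilde a_t)\le A\sqrt N+\beta N+LNC(I)\le2A\sqrt N+LNC(I)\qquad\text{whenever }|I|\le N.\tag{10}$$

It remains to analyze the meta algorithm. We show that its regret is $O(H^2R)$, where
$$R=AT/\sqrt{N_0}+A^{2/3}(LC_T)^{1/3}T^{2/3}.$$
Since $AT/\sqrt{N_0}\le\sqrt2(A\sqrt T+\beta T)$, this proves the theorem.

**A good event.** Fix a phase with window $N$, and condition on the history before it. For the analysis, continue its incumbent and its marking of blocks until round $T$. The marks are independent of the incumbent's trajectory, because the incumbent receives feedback exactly when $h_t=0$. Write $G(I)=\sum_{t\in I}\Delta_t(a_t^0)$.

Call a block $B$ *calm* if $L|B|C(B)\le A\sqrt{|B|}$, and *heavy* if $G(B)>9A\sqrt{|B|}$. Among the blocks of length less than $N$ that begin no earlier than the phase, consider the following families:

- the blocks with $G(B)\ge4A\sqrt{|B|}$;
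- for each $t$, the calm heavy blocks that end by round $t$;
- for each $M$, the blocks of length $M$.

Given the trajectory, these families are fixed. By the Chernoff bound, except with probability $T^{-6}$, the number of marked blocks in a family $\mathcal B$ lies in
$$[\mu/2-c_1H,\ 2\mu+c_1H],\qquad\mu=\sum_{B\in\mathcal B}\sqrt{|B|/N}.\tag{11}$$
The increments of $Z_h$ are bounded by $H$ and have conditional mean $\Delta_t(a_t^0)-\Delta_t(a_t^h)$. By Azuma's inequality, except with probability $T^{-4}$, a challenger with window $M$ satisfies throughout its run
$$\Big|Z_h-\sum_t\big(\Delta_t(a_t^0)-\Delta_t(a_t^h)\big)\Big|\le A\sqrt M.\tag{12}$$
There are at most $H$ phases and $2T$ challengers. So (10)–(12) hold everywhere with probability $1-O(1/T)$, and the failure event contributes $O(1)$ to the regret.

On the good event, a challenger on a block $B$ of length $M$ has three properties.

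- **(a)** If it wins, then $G(B)\ge4A\sqrt M$. This follows from (12) and $\Delta_t\ge0$.
- **(b)** If $B$ is calm, heavy and contained in the phase, then it wins. By (10), its regret is at most $3A\sqrt M$. Its score therefore never falls below $-4A\sqrt M$, and reaches $5A\sqrt M$ by the end of $B$.
- **(c)** Its regret exceeds that of the incumbent on the same rounds by at most $7A\sqrt M$. This follows from (12) and $|Z_h|\le5A\sqrt M+H$.

**Windows stay large.** Suppose that $LNC_T\le AT/\sqrt N$. By (10), the incumbent's regret up to round $T$ is at most $3AT/\sqrt N$. Each round lies in at most $H$ blocks, so the first family has $\mu\le3HT/(4N)$. By (a) and (11), there are fewer than $(c_1+2)HT/N$ wins, and the phase never ends.

Hence every phase that occurs has $N=N_0$ or $2N>(AT/(LC_T))^{2/3}$. In both cases,
$$AT/\sqrt N=O(R).\tag{13}$$
A phase with $N=1$ has no challengers and is the last one. Its regret is at most $T=O(R)$, so assume $N\ge2$ below.

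**Regret of the incumbent.** Partition the phase into blocks of length $N/2$ and at most two blocks of each smaller length. Repeatedly halve any block that is heavy or not calm. This process stops, since single rounds are calm and not heavy. Each final block has $G(B)\le9A\sqrt{|B|}$, and is either an initial block or half of a split block. Therefore
$$G(\text{phase})\le O(AT/\sqrt N)+18A\sum_{B\text{ split}}\sqrt{|B|}.$$

At most $\min\{T/M,\,LC_T\sqrt M/A\}$ blocks of length $M$ are not calm. Their contribution to $A\sum\sqrt{|B|}$ is at most
$$\sum_{M=1,2,4,\dots}\min\{AT/\sqrt M,\ LC_TM\}=O(R).$$
The other split blocks are calm and heavy. By (b), every marked calm heavy block in the phase yields a win, and the phase has $O(HT/N)$ wins. By (11), these blocks satisfy $\sum\sqrt{|B|/N}=O(HT/N)$. Together with (13), this gives $G(\text{phase})=O(HR)$.

**Regret of the challengers.** Given the proposals, the expected regret of round $t$ is $H^{-1}\sum_h\Delta_t(a_t^h)$. By (c) and (11), its sum over the phase exceeds $G(\text{phase})$ by at most
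$$\frac{7A}H\sum_{M=1,2,\dots,N/2}\sqrt M\Big(\frac{2T}{\sqrt{MN}}+c_1H\Big)=O(AT/\sqrt N)=O(R),$$
where $M$ runs over powers of two. Summing over at most $H$ phases completes the proof. ∎

*Remark 2.* Suppose that the reward is the average of $k$ observed clicks, and that the click at position $j$ has a mean depending only on $t$, $j$ and the document shown there. Form (4) separately for each position, with "the same document at position $j$" in place of $\simeq$, and average the results. By convexity of $x^2$ and $e^x$, every step of Lemma 3 holds with $K=n$. For such position-based clicks, our upper bounds are thus polynomial in $n$ for every $k$.

### 5.3 Proof of Theorem 3

Split the horizon into at most $2S$ intervals of length at most $N$, on each of which the comparator is a fixed $\mathbf w$. Take $\mathbf u\in\mathcal N$ within $\delta$ of $\mathbf w$. If $b_t(\mathbf u)=0$, then $\operatorname{gap}_{X_t}(\mathbf w,a_t(\mathbf u))\le2\delta$. Hence $v_t(a_t(\mathbf u))+b_t(\mathbf u)\ge\underline v_t(\mathbf w)$ in every round. Lemmas 2 and 3 do not use (1) or the particular values of $\delta$ and $H$. They give
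$$\mathrm{SR}(T,S)\le2SA\sqrt N+40n^2dJ\varepsilon T+O(1),$$
which is the upper bound.

For the lower bound, the first construction of Section 5.1 with $N=\lceil T/S\rceil$ gives $\Omega(\sqrt{ST})$, since its suboptimal lists have gap $\epsilon>2\delta$.

In the second construction, take $\gamma=1/8$, and let $q$ be the least odd integer above $2^{16}mT^{3/p}$. If $Q>T$, the second term of the claim is $O(1)$ and is absorbed by the first. Otherwise (6) holds. Since $q$ is odd, $\big||\tau|-1/8\big|\ge1/(8q)$. By (5), every suboptimal list has gap at least $1/(12T^2)>2\delta$. So $\underline v_t(\mathbf w^*)=\max_av_t(a)$, and (7) gives the second term. ∎

## 6 Conclusion and Future Work

We have determined how the number of multileaved rankers governs the regret of learning a linear ranker from rankings and clicks. The price of not reading features is $T/m^2$ under a Lipschitz condition and $T/m$ without it. Duels therefore cannot give a dimension-free regret exponent, whereas sufficiently wide multileaving attains the optimal dynamic regret.

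Several questions remain open. Our bounds differ by polynomial factors in $d$ and, for fixed $d$, by $T^{O(1/d)}$. The hard instance of Theorem 1 satisfies (1), but its attractiveness is not a monotone function of the score, and we do not know the exact power of $m$ for that smaller class. Finally, our algorithm keeps weights on a net of size exponential in $d$, and we have not tested it empirically. It would be useful to know whether the probes (2) also help computationally cheap methods such as MGD.
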